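\documentclass[11pt,a4paper]{report}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}[chapter]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{assumption}{Assumption}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\ind}{\mathbf{1}}
\newcommand{\dom}{\mathcal{B}}
\newcommand{\conv}{\mathcal{C}}
\newcommand{\W}{\mathcal{W}}
\newcommand{\LL}{\mathcal{L}}
\newcommand{\FF}{\mathcal{F}}
\newcommand{\eps}{\varepsilon}
\newcommand{\hsig}{\widehat{\Sigma}_0}
\newcommand{\hsigl}{\widehat{\Sigma}_\lambda}
\newcommand{\KL}{\mathrm{KL}}
\newcommand{\Reg}{\mathrm{Reg}^*}
\newcommand{\norm}[1]{\lVert #1\rVert}
\renewcommand{\phi}{\varphi}

\title{Optimal Regret for Contextual Bandits\\ with Pre-Trained Neural Networks}
\author{Claude}
\date{Autonomous unpublished manuscript}

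\begin{document}
\maketitle

\begin{abstract}
Pre-training can make a neural reward model learnable by placing it in a region where its risk is convex. For stochastic contextual bandits with $K$ actions and horizon $T$, Terekhov (2025) used this idea to obtain regret $\widetilde O((KT)^{4/5})$, provided that the last layer has dimension $d=O(T^{2/5})$ and the pre-trained features have misspecification $O(d^{-1/2})$. We remove both requirements and lower the regret to $O(K^{1/2}T^{3/4})$, with no dependence on any dimension. We only ask that the distance from the pre-trained weights to the true ones be smaller than the radius of the convex basin. If it is larger, the regret can be linear.

We also determine how the best regret depends on computation. Suppose that the learner may evaluate the network and its Jacobian $Q\ge T^2$ times, and that $K\le\sqrt T/\log T$. Then the dimension-free minimax regret is, up to constant factors,
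\[
K^{1/2}T^{3/4}+\min\Big\{K^{2/5}T^{4/5},\ T\sqrt{K/\log Q}\Big\}.
\]
Thus $K^{1/2}T^{3/4}$ is optimal among all algorithms, and $K^{2/5}T^{4/5}$ is optimal among those that use polynomially many evaluations.
\end{abstract}

\chapter{Introduction}

A network trained on one task is often a good starting point for another. Terekhov~\cite{terekhov} proposed a model in which this observation yields guarantees for contextual bandits. Rewards come from a network with a linear last layer of dimension $d$, and the learner is handed approximate weights $\theta_0$ for the other layers. The network need not be wide. Instead, its mean squared error is assumed to be convex in a basin of radius $\eps_c$ around the true weights.

The algorithm of~\cite{terekhov}, \emph{Explore Twice then Commit} (E2TC), fits the last layer, fine-tunes all weights by stochastic gradient descent (SGD), and then acts greedily. The main theorem of that work, Theorem~5.1, bounds the error of the fine-tuned network under the condition
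\begin{equation}
2\eps_0^2d+\eps_\theta^2<\eps_c^2. \label{eq:old}
\end{equation}
Here $\eps_\theta$ is the distance from $\theta_0$ to the true weights and $\eps_0$ is the misspecification of the pre-trained features. The resulting regret is $\widetilde O((KT)^{4/5})$ when $d=O(T^{2/5})$ and $K=O(T^{1/5})$ \cite[Corollary~5.3]{terekhov}.

We weaken the hypothesis and strengthen the conclusion. Condition~\eqref{eq:old} is replaced by $\eps_\theta<\eps_c$, the dimension disappears from the error bound, and the regret becomes $O(K^{1/2}T^{3/4})$. We show that this rate is optimal in both $K$ and $T$, and that no sublinear dimension-free bound exists when $\eps_\theta>\eps_c$.

The obstacle to improving on $T^{4/5}$ is that convexity is assumed only for the risk under \emph{uniformly random} actions. Once a learner begins to avoid bad actions, the risk of the data it collects may stop being convex. We get around this by running SGD without rewards. Given the inputs, a run of SGD is determined by one scalar residual per step. We show that the noiseless residuals can be rounded so coarsely that $n$ of them take $O(n)$ bits, while the run still stays in the basin and reaches squared error $O(1/n)$. Trying all such sequences gives a list of $e^{O(n)}$ networks, one of which is accurate. A bandit algorithm with expert advice then competes with this list, and it has no need for convexity.

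This procedure takes exponential time, and we prove that the cost is unavoidable when the network is a black box. With polynomially many evaluations of the network, the optimal regret is $K^{2/5}T^{4/5}$, which a variant of our algorithm attains. Our main result, Theorem~\ref{thm:main}, gives the optimal regret for every budget between these two extremes.

The rest of this chapter discusses earlier work. Chapter~\ref{ch:algo} sets up the problem and the algorithm. Chapter~\ref{ch:linear} treats the last layer, and Chapter~\ref{ch:sgd} treats SGD with and without rewards. These parts are assembled in Chapter~\ref{ch:main}. Chapter~\ref{ch:lower} contains the lower bounds, and Chapter~\ref{ch:conclusion} lists what remains open.

\section{Related Work}

Much of the theory of neural contextual bandits concerns very wide networks~\cite{kassraie,deb}. The closest work to ours is~\cite{terekhov}. From it we take the model, the preconditioning of SGD by the empirical feature covariance, and the plan of keeping SGD in the basin by a martingale argument.

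The exponent $3/4$ is familiar from linear rewards of bounded norm in high dimension. There, regret $O(K^{1/2}T^{3/4})$ is achievable~\cite{abe,foster}, and a lower bound of order $K^{1/4}T^{3/4}$ is given in~\cite{abe}. SquareCB~\cite{foster} and FALCON~\cite{simchi} reduce general realizable bandits to regression. They give better rates than ours when the total number of parameters is well below $\sqrt T$. However, they need a regression guarantee under the learner's own action distribution, which local convexity does not directly supply. Nor can a dimension-free guarantee follow from the boundedness of the network alone, as Theorem~\ref{thm:threshold} shows.

Beygelzimer et al.~\cite{beygelzimer} build a finite set of policies from unlabeled contexts and pass it to a variant of Exp4~\cite{auer}, assuming finite VC dimension. The idea of obtaining such a set by running a learner on all possible labelings comes from Ben-David et al.~\cite{bendavid} and Hopkins et al.~\cite{hopkins}. The list in Section~\ref{sec:enum} is a non-uniform cover in the sense of the latter. Its construction also uses the fast convergence of SGD at low noise~\cite{srebro} and unbiased rounding, as in quantized SGD~\cite{alistarh}. What we add is that local convexity of the population risk suffices for a cover with $O(n)$ bits and error $O(1/n)$.

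Lower bounds for finite classes of regressors or experts appear in~\cite{agarwal,chase}. We need instances with a convex risk and bounded additive noise, so we give a direct proof. Our query lower bound combines the hidden bumps of black-box optimization~\cite{nemirovski} with costly informative actions, as in partial monitoring~\cite{cesa}. Hazan and Koren~\cite{hazan} proved oracle lower bounds for online learning in a different model.

\chapter{Bandits and lists of networks}
\label{ch:algo}

\section{Problem Formulation}

In round $t\in[T]$ the learner sees a context $(X_{t,1},\dots,X_{t,K})\in\mathcal X^K$, where $K\ge2$. It picks an action $A_t\in[K]$ and receives a reward $r_t$. The reward model is
\[
f_\omega(x)=w^\top\phi_\theta(x),\qquad \omega=(w,\theta)\in\R^d\times\R^{d_0}.
\]
The learner is given pre-trained weights $\theta_0$. The first four assumptions are those of~\cite{terekhov}, with the various bounds merged into one constant $B\ge1$.

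\begin{assumption}[Contexts]\label{as:context}
The contexts are i.i.d., and every $X_{t,a}$ has the same marginal law $\mathcal D_X$.
\end{assumption}

\begin{assumption}[Realizability]\label{as:real}
For some $\omega^*=(w^*,\theta^*)$ we have $r_t=f_{\omega^*}(X_{t,A_t})+\eta_t$. The variables $\eta_t$ are i.i.d., centered and independent of the contexts.
\end{assumption}

\begin{assumption}[Regularity]\label{as:bound}
We have $\omega^*\in\dom=\dom_w\times\dom_\theta$ and $\theta_0\in\dom_\theta$, where $\dom_w$ and $\dom_\theta$ are closed balls about the origin with radii at most $B$. The map $\theta\mapsto\phi_\theta(x)$ is differentiable, with Jacobian $J_\theta(x)$. On $\dom_\theta$, both $\norm{\phi_\theta(x)}$ and $\norm{J_\theta(x)}_2$ are at most $B$. Finally, $|\eta_t|\le B$.
\end{assumption}

With $X\sim\mathcal D_X$, we write
\[
D_\omega=f_\omega-f_{\omega^*},\qquad F(\omega)=\E\big[D_\omega(X)^2\big],\qquad \Sigma_0=\E\big[\phi_{\theta_0}(X)\phi_{\theta_0}(X)^\top\big].
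\]
The \emph{suboptimality gap} $F$ differs from the mean squared error by the constant $\E[\eta_t^2]$. The quantities in~\eqref{eq:old} are $\eps_\theta=\norm{\theta_0-\theta^*}$ and $\eps_0^2=F(w^*,\theta_0)$.

\begin{assumption}[Local convexity]\label{as:conv}
For some $\eps_c\in(0,1)$, the function $F$ is convex on
\[
\conv=\big\{(w,\theta)\in\dom:\ \norm{w-w^*}_{\Sigma_0}^2+\norm{\theta-\theta^*}^2<\eps_c^2\big\}.
\]
\end{assumption}

In~\cite{terekhov} the whole ellipsoid is taken to lie in $\dom$. Intersecting it with $\dom$ gives a weaker assumption, which allows $\Sigma_0$ to be singular. The instances in our lower bounds satisfy both versions. Our last assumption replaces~\eqref{eq:old}.

\begin{assumption}[Quality of pre-training]\label{as:quality}
$\eps_\theta^2\le\eps_c^2-\Delta$ for some $\Delta>0$.
\end{assumption}

The learner knows $K,T,B,\Delta,\mathcal X$ and $\dom$. Its regret is $\E[R_T]$, where
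\[
R_T=\sum_{t=1}^T\Big(\max_{a}f_{\omega^*}(X_{t,a})-f_{\omega^*}(X_{t,A_t})\Big).
\]
A \emph{query} is a pair $(\theta,x)$ of the learner's choice, and its answer is $(\phi_\theta(x),J_\theta(x))$. A learner with \emph{budget} $Q$ accesses $\phi$ through at most $Q$ queries, and all its other computation is free. The value $Q=\infty$ means that $\phi$ is known completely. For fixed $B$ and $\Delta$, let $\Reg(K,T,Q)$ be the infimum over such learners of the worst regret over all instances, of any dimensions, that satisfy Assumptions~\ref{as:context}--\ref{as:quality}.

We record two facts about the gradient $g_\omega(x)=\nabla_\omega f_\omega(x)=(\phi_\theta(x),J_\theta(x)^\top w)$. First, for $\omega\in\dom$,
\begin{equation}
|D_\omega|\le2B^2,\qquad \norm{g_\omega}^2\le2B^4,\qquad |\langle g_\omega,\omega-\omega^*\rangle|\le4B^3. \label{eq:bounds}
\end{equation}
Second, these bounds allow us to differentiate $F$ under the expectation along the segment from $\omega$ to $\omega^*$. Since $F(\omega^*)=0$, convexity gives
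\begin{equation}
2\,\E\big[D_\omega(X)\langle g_\omega(X),\omega-\omega^*\rangle\big]\ge F(\omega)\qquad\text{for }\omega\in\conv. \label{eq:star}
\end{equation}

\section{Algorithm}

We call our algorithm \emph{Explore, List, then Select} (ELS). It uses the constants
\[
\lambda=\frac{\Delta}{40B^2},\qquad \Gamma=2000B^6,\qquad \rho=\big\lceil6\sqrt{\Gamma/\Delta}\,\big\rceil,\qquad \Lambda=\log\big(2e(\rho+1)\big).
\]
During exploration, actions are chosen uniformly at random, so the selected inputs are i.i.d.\ with law $\mathcal D_X$. From the first $T_1$ of them we form
\[
\hsig=\frac1{T_1}\sum_{t=1}^{T_1}\phi_{\theta_0}(X_t)\phi_{\theta_0}(X_t)^\top,\qquad \hsigl=\hsig+\lambda I,\qquad M=\begin{pmatrix}\hsigl&0\\0&I\end{pmatrix}.
\]
Let $\Pi$ be the projection onto $\dom$ in the norm $\norm\cdot_M$. A \emph{run} from $w$ on fresh inputs $X_1,\dots,X_n$, with learning rate $\zeta$ and scalar \emph{multipliers} $s_t$, is the sequence
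\begin{equation}
\omega_1=(w,\theta_0),\qquad \omega_{t+1}=\Pi\big(\omega_t-\zeta s_tM^{-1}g_{\omega_t}(X_t)\big). \label{eq:run}
\end{equation}
Its output is $\bar\omega=\frac1n\sum_{t=1}^n\omega_t$. ELS takes an integer $n$ and one of two modes, and has three stages.

\begin{enumerate}
\item \textbf{Explore.} Play $T_1=\lceil4B^4\lambda^{-2}\log(eT)\rceil$ random actions. Compute $M$ and the finite set $\W\subset\dom_w$ of Lemma~\ref{lem:net}.
\item \textbf{List.} For each block $j=1,\dots,m$, where $m=\lceil\log_2T\rceil$, add the outputs of the following runs to a list $\LL$.
\begin{itemize}
\item \emph{Gradient mode.} Play $n_j=\lceil n/j^2\rceil$ random actions. On these data, make one run from each $w\in\W$, with $s_t=f_{\omega_t}(X_t)-r_t$ and $\zeta=\Delta/(\Gamma\sqrt{n_j\log(2e)})$.
\item \emph{Enumeration mode.} Play $n$ random actions and discard the rewards. For each $w\in\W$ and each $z\in\mathbb Z^n$ with $\norm z_1\le\rho n$, make one run from $w$, with $s_t=z_t/\sqrt n$ and $\zeta=\Delta/(3\Gamma)$.
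\end{itemize}
\item \textbf{Select.} In the remaining rounds run Exp4. Each $\omega\in\LL$ is an expert that recommends an action maximizing $f_\omega(X_{t,a})$.
\end{enumerate}

\section{From a good list to low regret}

The next theorem plays the role of~\cite[Theorem~2.1]{terekhov}. It needs only one accurate network in the list, and the factor $K$ in front of the error is reduced to $\sqrt{2K}$.

\begin{theorem}[Regret of selection]\label{thm:select}
Suppose that the first two stages take $T_{\exp}$ rounds and that $|\LL|\le L$. Then
\[
\E[R_T]\le2B^2T_{\exp}+T\sqrt{2K\,\E\Big[\min_{\omega\in\LL}F(\omega)\Big]}+4B^2\sqrt{2KT\log L}.
\]
\end{theorem}

\begin{proof}
Every round costs at most $2B^2$. This accounts for the first term and settles the case $T_{\exp}\ge T$. Now condition on the first two stages, and let $\omega$ minimize $F$ over $\LL$. In a fresh context, let $\hat a$ be its recommendation and $a^*$ an optimal action. If $\hat a\ne a^*$, then $f_\omega(X_{\hat a})\ge f_\omega(X_{a^*})$ implies
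\[
f_{\omega^*}(X_{a^*})-f_{\omega^*}(X_{\hat a})\le|D_\omega(X_{a^*})|+|D_\omega(X_{\hat a})|\le\Big(2\sum_{a=1}^KD_\omega(X_a)^2\Big)^{1/2}.
\]
By Jensen's inequality, this expert has expected regret at most $\sqrt{2KF(\omega)}$ per round. Rewards lie in $[-2B^2,2B^2]$, so by Lemma~\ref{lem:exp4} the additional regret of Exp4 is at most the last term. We finish by averaging over the first two stages and applying Jensen's inequality again.
\end{proof}

\chapter{Initialization of the last layer}
\label{ch:linear}

We say that the first stage is \emph{successful} if
\begin{equation}
\hsigl\succeq\Sigma_0\qquad\text{and}\qquad\norm{(w,\theta_0)-\omega^*}_M^2\le\eps_c^2-\Delta/2\quad\text{for some }w\in\W. \label{eq:success}
\end{equation}
In this chapter we show that success is likely, whatever the dimension $d$. From now on, $\delta\in(0,1)$ and $\ell=\log(e/\delta)$.

\begin{lemma}[Covariance estimate]\label{lem:cov}
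If $T_1\ge4B^4\ell/\lambda^2$, then $\hsigl\succeq\Sigma_0$ with probability at least $1-\delta$.
\end{lemma}

\begin{proof}
The matrices $\phi_{\theta_0}(X_t)\phi_{\theta_0}(X_t)^\top$ have Frobenius norm at most $B^2$. By Lemma~\ref{lem:mean}, $\norm{\hsig-\Sigma_0}_F\le2B^2\sqrt{\ell/T_1}\le\lambda$ with probability at least $1-\delta$.
\end{proof}

Regression on misspecified features is biased, which is why $\eps_0$ appears in~\eqref{eq:old}. But only boundedly many directions of $w$ matter at accuracy $\Delta$, so we can afford to try all possibilities.

\begin{lemma}[A dimension-free net]\label{lem:net}
From $\hsig$ one can construct $\W\subset\dom_w$ with $|\W|\le(1+2B/\sqrt\lambda)^{B^2/\lambda}$ such that some $w\in\W$ satisfies $\norm{w-w^*}^2_{\hsigl}\le\Delta/2$.
\end{lemma}

\begin{proof}
Let $E$ be spanned by the eigenvectors of $\hsig$ with eigenvalues above $\lambda$. The trace of $\hsig$ is at most $B^2$, so $\dim E\le B^2/\lambda$. Let $\W$ be a maximal $\sqrt\lambda$-separated subset of $\dom_w\cap E$. Comparing volumes gives the bound on its size. Let $w'$ be the orthogonal projection of $w^*$ onto $E$, and pick $w\in\W$ with $\norm{w-w'}^2\le\lambda$. Then
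\[
\norm{w-w^*}^2_{\hsigl}=\norm{w-w'}^2_{\hsig}+\norm{w'-w^*}^2_{\hsig}+\lambda\norm{w-w^*}^2\le B^2\lambda+B^2\lambda+4B^2\lambda\le\Delta/2.\qedhere
\]
\end{proof}

Under Assumption~\ref{as:quality}, these lemmas show that the first stage of ELS is successful with probability at least $1-1/T$.

The bound on $|\W|$ does not involve $K$, $T$ or $d$, but it is exponential in $1/\Delta$. When the features are good enough, one point suffices.

\begin{lemma}[Least squares under misspecification]\label{lem:ls}
Let $T_1\ge4B^4\ell/\lambda^2$, and let $\hat w$ minimize $\sum_{t\le T_1}(w^\top\phi_{\theta_0}(X_t)-r_t)^2$ over $\dom_w$. With probability at least $1-2\delta$, we have $\hsigl\succeq\Sigma_0$ and $\norm{\hat w-w^*}^2_{\hsigl}\le\eps_0^2+\Delta/2$.
\end{lemma}

Hence, if $\eps_0^2+\eps_\theta^2\le\eps_c^2-\Delta$, all our upper bounds also hold with $\W=\{\hat w\}$, and the gradient mode has complexity polynomial in $1/\Delta$ as well. This condition is~\eqref{eq:old} with $2d$ replaced by $1$.

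\begin{proof}
Put $y=\hat w-w^*$ and $\hat b=\frac1{T_1}\sum_t(r_t-w^{*\top}\phi_{\theta_0}(X_t))\phi_{\theta_0}(X_t)$. First-order optimality of $\hat w$ gives $\norm y^2_{\hsig}\le y^\top\hat b$. By Cauchy--Schwarz, $y^\top\E[\hat b]\le\eps_0\norm y_{\Sigma_0}$. The summands of $\hat b$ have norm at most $3B^3$. By Lemmas~\ref{lem:mean} and~\ref{lem:cov}, with probability at least $1-2\delta$ we have $\norm{\hat b-\E[\hat b]}\le3B\lambda$ and $\hsigl\succeq\Sigma_0$. Since $\norm y\le2B$, on this event
\[
\norm y^2_{\hsigl}\le\eps_0\norm y_{\hsigl}+10B^2\lambda\le\tfrac12\eps_0^2+\tfrac12\norm y^2_{\hsigl}+\tfrac14\Delta.\qedhere
\]
\end{proof}

\chapter{Gradient descent with and without rewards}
\label{ch:sgd}

Throughout this chapter we condition on a successful first stage and consider runs from the point $w$ in~\eqref{eq:success}. We first prove a containment theorem in which the admissible learning rate depends on the noise in the multipliers. We then apply it to observed rewards, where the noise has constant size, and to rounded residuals, where it is very small.

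\section{Staying in the basin}

Let $(\FF_t)$ be a filtration to which $(X_t,s_t)$ is adapted, with $X_t\sim\mathcal D_X$ independent of $\FF_{t-1}$.

\begin{theorem}[Noise-dependent containment]\label{thm:sgd}
Suppose that $s_t=D_{\omega_t}(X_t)+\xi_t$, where $\E[\xi_t\mid\FF_{t-1},X_t]=0$ and $|\xi_t|\le\sigma\le B$. Suppose also that
\begin{equation}
\zeta\le\frac{\Delta}{\Gamma\ell}\qquad\text{and}\qquad n\zeta^2\sigma^2\le\frac{\Delta^2}{\Gamma\ell}. \label{eq:zeta}
\end{equation}
Then, with probability at least $1-\delta$, the points $\omega_1,\dots,\omega_n$ lie in $\conv$ and
\[
nF(\bar\omega)\le\sum_{t=1}^nF(\omega_t)\le\frac2\zeta.
\]
\end{theorem}

The corresponding result in~\cite[Theorem~4.3]{terekhov} needs $\zeta=O(n^{-1/2})$. Here a constant learning rate is allowed when $\sigma=n^{-1/2}$.

\begin{proof}
Write $\Phi_t=\norm{\omega_t-\omega^*}_M^2$, $g_t=g_{\omega_t}(X_t)$ and $F_t=F(\omega_t)$. Since $\hsigl\succeq\Sigma_0$, the inequality $\Phi_t<\eps_c^2$ implies $\omega_t\in\conv$. The projection does not increase the distance to $\omega^*$, so
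\[
\Phi_{t+1}\le\Phi_t+Y_t,\qquad Y_t=-2\zeta s_t\langle g_t,\omega_t-\omega^*\rangle+\zeta^2s_t^2\norm{g_t}^2_{M^{-1}}.
\]
By~\eqref{eq:bounds}, $|s_t|\le3B^2$ and $\norm{g_t}^2_{M^{-1}}\le2B^4/\lambda=80B^6/\Delta$. Together with~\eqref{eq:zeta}, this gives
\[
|Y_t|\le\zeta|s_t|\big(8B^3+240B^8\zeta/\Delta\big)\le9B^3\zeta|s_t|.
\]
Set $\beta=4\ell/\Delta$. Then $\beta|Y_t|\le108B^5/\Gamma\le1$.

Let $\E_{t-1}$ denote expectation given $\FF_{t-1}$, and note that $\E_{t-1}[s_t^2]\le F_t+\sigma^2$. When $\omega_t\in\conv$, we combine~\eqref{eq:star} with the inequality $e^y\le1+y+y^2$ for $|y|\le1$ to get
\begin{align*}
\frac1\beta\log\E_{t-1}\big[e^{\beta Y_t}\big]&\le\E_{t-1}[Y_t]+\beta\,\E_{t-1}[Y_t^2]\\
&\le-\zeta F_t+\frac{404B^6\ell}{\Delta}\,\zeta^2(F_t+\sigma^2)\le-\frac\zeta2F_t+\frac{\Delta}{4n}.
\end{align*}
The last step uses $404B^6\le\Gamma/4$ and both parts of~\eqref{eq:zeta}.

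Let $I_t$ be the indicator that $\omega_1,\dots,\omega_t\in\conv$. It is $\FF_{t-1}$-measurable, so
\[
Z_t=\exp\Big(\beta\sum_{k\le t}I_k\Big(Y_k+\frac\zeta2F_k-\frac\Delta{4n}\Big)\Big)
\]
is a nonnegative supermartingale with $Z_0=1$. By Lemma~\ref{lem:ville}, with probability at least $1-\delta$ we have $Z_t<1/\delta$ for all $t\le n$. On this event, $I_t=1$ implies
\[
\Phi_{t+1}+\frac\zeta2\sum_{k\le t}F_k<\Phi_1+\frac\Delta4+\frac{\log(1/\delta)}\beta\le\eps_c^2<1.
\]
Since $I_1=1$, induction gives $I_n=1$. The display with $t=n$ then bounds $\sum_tF_t$, and the bound on $F(\bar\omega)$ follows from convexity on $\conv$.
\end{proof}

\begin{corollary}[Observed rewards]\label{cor:sgd}
The run with $s_t=f_{\omega_t}(X_t)-r_t$ and $\zeta=\Delta/(\Gamma\sqrt{n\ell})$ satisfies $F(\bar\omega)\le(2\Gamma/\Delta)\sqrt{\ell/n}$ with probability at least $1-\delta$.
\end{corollary}

\begin{proof}
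If $n<\ell$, the claim follows from $F\le4B^4$. Otherwise~\eqref{eq:zeta} holds with $\xi_t=-\eta_t$ and $\sigma=B$.
\end{proof}

\section{Enumerating the residuals}
\label{sec:enum}

Rounding each residual to a grid of width $n^{-1/2}$ might seem to cost order $\log n$ bits per step. However, the squared residuals of a good run have a bounded sum, so a typical residual spans only a constant number of grid cells.

\begin{theorem}[A short list from unlabeled inputs]\label{thm:enum}
There are at most $e^{\Lambda n}$ vectors $z\in\mathbb Z^n$ with $\norm z_1\le\rho n$. With probability at least $1/2$ over $X_1,\dots,X_n$, there is such a $z$ for which the run with $s_t=z_t/\sqrt n$ and $\zeta=\Delta/(3\Gamma)$ satisfies
\[
F(\bar\omega)\le\frac{6\Gamma}{\Delta n}.
\]
\end{theorem}

\begin{proof}
The number of vectors is at most $2^n\binom{\rho n+n}{n}\le(2e(\rho+1))^n$.

For the second claim we consider an auxiliary run that knows $\omega^*$. At step $t$ it rounds $\sqrt nD_{\omega_t}(X_t)$ at random to one of the two neighboring integers, preserving the mean. It calls the result $z_t$ and uses $s_t=z_t/\sqrt n$. Theorem~\ref{thm:sgd} applies with $\sigma=n^{-1/2}$ and $\delta=1/4$, because then $\ell<3$. Put $G=2/\zeta=6\Gamma/\Delta$. With probability at least $3/4$,
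\begin{equation}
nF(\bar\omega)\le\sum_{t\le n}F(\omega_t)\le G. \label{eq:good}
\end{equation}
Let $I'_t$ be the indicator that $\sum_{k\le t}F(\omega_k)\le G$. It is $\FF_{t-1}$-measurable, and therefore
\[
\E\Big[\sum_tI_t'D_{\omega_t}(X_t)^2\Big]=\E\Big[\sum_tI_t'F(\omega_t)\Big]\le G.
\]
By Markov's inequality, the sum on the left is at most $4G$ with probability at least $3/4$. With probability at least $1/2$ this holds together with~\eqref{eq:good}. In that case every $I'_t$ equals one, and by Cauchy--Schwarz
\[
\norm z_1\le n+\sqrt n\sum_t|D_{\omega_t}(X_t)|\le n+n\sqrt{4G}\le\rho n.
\]
The auxiliary run is then one of the enumerated runs. Finally, the existence of a good $z$ depends only on the inputs and not on the rounding, so it has probability at least $1/2$.
\end{proof}

\chapter{Analysis of the algorithm}
\label{ch:main}

\section{Main result}

We begin with the counterpart of the main theorem of~\cite{terekhov}. Neither its hypothesis nor its conclusion involves $d$ or $\eps_0$.

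\begin{theorem}[Dimension-free suboptimality gap]\label{thm:gap}
Let Assumptions~\ref{as:context}--\ref{as:quality} hold, and let $n\ge1$ and $\delta\in(0,1)$. From $3n$ uniformly random actions and their rewards, one can compute $\hat\omega$ such that, with probability at least $1-3\delta$,
\[
F(\hat\omega)\le\frac{C_B}{\Delta}\sqrt{\frac{\log(e/\delta)}n}.
\]
The constant $C_B$ depends only on $B$.
\end{theorem}

\begin{proof}
If $n<4B^4\ell/\lambda^2$, the claim follows from $F\le4B^4$ once $C_B\ge320B^8$. Otherwise, use $n$ samples for the first stage. Use the next $n$ for the run of Corollary~\ref{cor:sgd} from each $w\in\W$. By Lemmas~\ref{lem:cov} and~\ref{lem:net}, with probability at least $1-2\delta$ one output has $F\le(2\Gamma/\Delta)\sqrt{\ell/n}$.

Let $\hat\omega$ be the output with the smallest squared error on the last $n$ samples. The losses lie in $[0,9B^4]$. By Hoeffding's inequality, with probability at least $1-\delta$ this choice adds at most $18B^4\sqrt{\log(2|\W|/\delta)/(2n)}$ to the gap. It remains to note that $\log|\W|\le2B^3\lambda^{-3/2}$, which is at most $\Delta^{-2}$ times a function of $B$.
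\end{proof}

In the next two theorems, $c$, $C$ and $T_0$ are positive constants that depend only on $B$ and $\Delta$.

\begin{theorem}[Regret of ELS]\label{thm:regret}
Let Assumptions~\ref{as:context}--\ref{as:quality} hold, and let $K,T\ge2$.
\begin{enumerate}
\item In gradient mode with $n=\lceil K^{2/5}T^{4/5}\rceil$, ELS makes at most $CKT\log T$ queries and
\[
\E[R_T]\le CK^{2/5}T^{4/5}.
\]
\item In enumeration mode with $1\le n\le\sqrt T$, ELS makes at most $Ce^{\Lambda n}KT\log T$ queries and
\[
\E[R_T]\le CT\sqrt{K/n}.
\]
In particular, $n=\lfloor\sqrt T\rfloor$ gives regret $O(K^{1/2}T^{3/4})$.
\end{enumerate}
\end{theorem}

The better of the two modes is optimal for every budget from $T^2$ upward.

\begin{theorem}[Minimax regret with a query budget]\label{thm:main}
Fix $B\ge3$ and $0<\Delta\le1/8$. For all $T\ge T_0$, $2\le K\le\sqrt T/\log T$ and $T^2\le Q\le\infty$,
\[
c\le\frac{\Reg(K,T,Q)}{K^{1/2}T^{3/4}+\min\big\{K^{2/5}T^{4/5},\ T\sqrt{K/\log Q}\big\}}\le C.
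\]
\end{theorem}

The restriction on $K$ excludes little, since the upper bounds become trivial at $K=\sqrt T$. The theorem describes three regimes:
\begin{enumerate}
\item $\log Q\le K^{1/5}T^{2/5}$. The regret has order $K^{2/5}T^{4/5}$. This covers all polynomial budgets.
\item $K^{1/5}T^{2/5}\le\log Q\le\sqrt T$. The regret has order $T\sqrt{K/\log Q}$.
\item $\log Q\ge\sqrt T$. The regret has order $K^{1/2}T^{3/4}$, as if the network were fully known.
\end{enumerate}

\section{Choosing the hyperparameters}

In this section $O(\cdot)$ hides functions of $B$ and $\Delta$, so that $|\W|=O(1)$.

\begin{proof}[Proof of Theorem~\ref{thm:regret}]
The first stage makes at most $T$ queries. Each element of $\LL$ costs at most $T$ queries to produce and $KT$ to use. The list has at most $m|\W|$ elements in gradient mode and at most $m|\W|e^{\Lambda n}$ in enumeration mode. This proves the query bounds.

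The first stage fails with probability at most $1/T$. Given a successful first stage, the blocks are independent. Call a block \emph{good} if it meets the bound of Corollary~\ref{cor:sgd} with $\delta=1/2$, or the bound of Theorem~\ref{thm:enum}, according to the mode. Each block is good with probability at least $1/2$, so the probability that none is good is at most $2^{-m}\le1/T$. These two failure events contribute at most $8B^4/T$ to $\E[\min_\LL F]$.

\emph{Gradient mode.} We may assume $K\le\sqrt T$, as the bound is trivial otherwise. If block $j$ is good, it supplies a network with $F\le3\Gamma j/(\Delta\sqrt n)$. It is the first good block with probability at most $2^{1-j}$. Hence
\[
\E\Big[\min_\LL F\Big]\le\frac{3\Gamma}{\Delta\sqrt n}\sum_{j\ge1}j2^{1-j}+\frac{8B^4}T=O(n^{-1/2}).
\]
Moreover, $T_{\exp}\le T_1+2n+m=O(n)$. Theorem~\ref{thm:select} gives
\[
\E[R_T]=O\big(n+T\sqrt K\,n^{-1/4}+\sqrt{KT\log T}\big)=O(K^{2/5}T^{4/5}).
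\]

\emph{Enumeration mode.} Now $\E[\min_\LL F]=O(1/n)$ and $T_{\exp}=T_1+mn$. Theorem~\ref{thm:select} gives
\[
\E[R_T]=O\big(n\log T+T\sqrt{K/n}+\sqrt{KT(n+\log T)}\big).
\]
For $n\le\sqrt T$ the middle term dominates.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Gradient mode makes $O(T^{3/2})$ queries. In enumeration mode we take
\[
n=\min\big\{\lfloor\sqrt T\rfloor,\ \lfloor(\log Q)/(8\Lambda)\rfloor\big\},
\]
which is at least one for large $T$. For finite $Q$, the number of queries is then $O(T^{3/2}Q^{1/8})=O(Q^{7/8})$. Thus both modes respect the budget for large $T$. The second has regret $O(K^{1/2}T^{3/4}+T\sqrt{K/\log Q})$, and choosing the mode with the smaller guarantee proves the upper bound. The lower bound follows by taking the larger of the bounds in Theorems~\ref{thm:stat} and~\ref{thm:query} below.
\end{proof}

\chapter{Lower bounds}
\label{ch:lower}

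Our hard instances mix two kinds of rounds. In a \emph{lottery round}, one action is slightly better than the rest, and the network identifies it only at weights very close to $\theta^*$. The risk of these rounds is not convex. In a \emph{probe round}, the learner may pay a constant price for a noisy look at one coordinate of $\theta^*$. The probes add enough curvature to make the total risk convex in the basin, but they are expensive to use.

\section{A family of hard instances}
\label{sec:family}

Fix an integer $N\ge K$. We take $d=1$, $d_0=N$, $\dom_w=[-2,2]$, $w^*=1$ and $\theta_0=0$, and we let $\dom_\theta$ be the unit ball. Coordinates of $\theta$ are written $\theta^{(j)}$.

Let $V$ be a maximal subset of $\{\pm1/(4\sqrt N)\}^N$ with pairwise Hamming distances at least $N/4$. By Hoeffding's inequality, a Hamming ball of radius $N/4$ contains at most a fraction $e^{-N/8}$ of the cube, so $|V|\ge e^{N/8}$. The points of $V$ have norm $1/4$ and are at Euclidean distance at least $1/4$ from each other. The true weights are $\theta^*=v$ for some $v\in V$.

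Let $\psi(y)=(1-100\norm y^2)_+^3$. This function is $C^2$, with $\norm{\nabla\psi}\le60$ and $\norm{\nabla^2\psi}_2\le3000$. The bumps $\psi_u(\theta)=\psi(\theta-u)$, $u\in V$, are supported on disjoint closed balls of radius $1/10$, and they vanish at $\theta=0$. Fix an absolute constant $H\ge225$ that bounds the operator norm of the Hessian of
\[
(w,y)\mapsto w^2\psi(y)^2-2c\,w\,\psi(y)\qquad\text{for }|w|\le2,\ c\in[0,1].
\]
By the bounds on $\psi$, it can be chosen independently of $N$. Set
\[
\kappa=10^{-3},\qquad\gamma=\kappa\sqrt{\frac{K}{16HN}}.
\]

Let $\mathcal I$ be a finite set, and for each $u\in V$ let $\pi_u:\mathcal I\to[K]$ be a \emph{table}. The inputs are a neutral point $o$, the \emph{probes} $(j,b)\in[N]\times\{\pm1\}$, and the \emph{tickets} $[i,a]$ with $i\in\mathcal I$ and $a\in[K]$. The network is
\[
\phi_\theta(o)=0,\qquad\phi_\theta(j,b)=-2+\kappa b\,\theta^{(j)},\qquad\phi_\theta[i,a]=\gamma\sum_{u\in V}\psi_u(\theta)\ind\{a=\pi_u(i)\}.
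\]
Each round is a probe round or a lottery round with equal probability. A probe round offers $o$ and $K-1$ copies of a uniformly random probe. A lottery round offers $[i,1],\dots,[i,K]$ for a uniformly random $i$. The actions appear in random order, so their marginals agree. The noise has density $\nu(y)=2(1-|y|)_+^3$.

We call a lottery round a \emph{hit} if the learner picks $[i,\pi_v(i)]$, and a \emph{miss} otherwise. Playing a probe costs at least one, so
\begin{equation}
R_T\ge\#\{\text{probes played}\}+\gamma\cdot\#\{\text{misses}\}. \label{eq:cost}
\end{equation}

\begin{lemma}[Validity of the instances]\label{lem:valid}
For all tables and all $v\in V$, Assumptions~\ref{as:context}--\ref{as:quality} hold with $B=3$, $\eps_c=1/2$ and $\Delta=1/8$. The stronger condition~\eqref{eq:old} holds as well.
\end{lemma}

\begin{proof}
Assumptions~\ref{as:context}--\ref{as:bound} follow from the construction and $60\gamma\le1$. A random input is a probe with probability $p=(K-1)/(2K)\ge1/4$. Thus $\Sigma_0=4p\ge1$, and the ellipsoid defining $\conv$ lies in $\{|w-1|<1/2,\ \norm\theta<3/4\}\subset\dom$.

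Let $c_u$ be the fraction of indices at which $\pi_u$ and $\pi_v$ agree. Averaging over the inputs, and using that the bumps are disjoint, we get $F=pF_1+\frac{\gamma^2}{2K}F_2$, where
\[
F_1=4(w-1)^2+\frac{\kappa^2}N\norm{w\theta-v}^2,\qquad F_2=1+\sum_{u\in V}\big(w^2\psi_u(\theta)^2-2c_uw\psi_u(\theta)\big).
\]
Whenever $w\ge1/2$, $\norm x\le1$ and $\norm r\le2$, every $(\alpha,y)\in\R\times\R^N$ satisfies
\begin{equation}
2\norm{\alpha x+wy}^2+4\alpha\langle r,y\rangle\ge\tfrac14\norm y^2-2\alpha^2-8|\alpha|\norm y\ge\tfrac18\norm y^2-130\alpha^2. \label{eq:hess}
\end{equation}
For $x=\theta$ and $r=w\theta-v$, the left side is the second derivative of $\norm{w\theta-v}^2$ in the direction $(\alpha,y)$. The term $4(w-1)^2$ contributes $8\alpha^2$. Hence $\nabla^2F_1\succeq\frac{\kappa^2}{8N}I$ on $\conv$. At most one bump is active near any point, so $\nabla^2F_2\succeq-HI$. On $\conv$ we therefore have
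\[
\nabla^2F\succeq\Big(\frac{\kappa^2}{32N}-\frac{\gamma^2H}{2K}\Big)I=0.
\]
Finally, $\eps_\theta^2=1/16$ and $\eps_0^2=F(1,0)\le\kappa^2$, so $2\eps_0^2d+\eps_\theta^2\le1/8=\eps_c^2-\Delta$.
\end{proof}

Shifts of a compactly supported density have infinite relative entropy with respect to each other. We therefore compare them with the reference density
\[
\bar\nu=\Big(1-\frac1T\Big)\nu+\frac1{4T}\ind_{[-2,2]}.
\]

\begin{lemma}[Information in one reward]\label{lem:noise}
If $T\ge100$ and $\mu^2\log T\le1$, then $\KL\big(\nu(\cdot-\mu)\,\Vert\,\bar\nu\big)\le400\mu^2+2/T$.
\end{lemma}

The proof is a calculation, given in Appendix~\ref{ap:noise}. Below, we run the learner in auxiliary experiments that are not valid instances. On observations for which it is undefined, we let it act arbitrarily within its budget. For the rest of this chapter, $c$ and $T_0$ are absolute positive constants.

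\section{Unlimited computation}

\begin{theorem}[Statistical lower bound]\label{thm:stat}
Let $T\ge T_0$ and $2\le K\le\sqrt T/\log T$. Every learner, even one that knows $\phi$, has regret at least $cK^{1/2}T^{3/4}$ on some instance from Section~\ref{sec:family}.
\end{theorem}

\begin{proof}
Take $N=\lceil\sqrt T\rceil$, $\mathcal I=[K]^V$ and $\pi_u(i)=i(u)$. In each lottery round the values $\pi_u(i_t)$, $u\in V$, are then independent and uniform. The network does not depend on $v$. Let $P_v$ be the law of the interaction when $\theta^*=v$. Let $P_0$ be its law when an input $x$ pays $\phi_0(x)$ plus noise drawn from $\bar\nu$. Put $h=\lceil3T/(5K)\rceil\le T/K$, and let $E_v$ be the event that the learner picks $[i_t,\pi_v(i_t)]$ in at least $h$ rounds.

We first show that few of the events $E_v$ can occur together. Condition on the set of lottery rounds, and suppose that its size $T'$ is at most $0.55T$. For a fixed sequence $a\in[K]^{T'}$, let $Z_a$ count the points $u\in V$ for which $\pi_u(i_t)=a_t$ at least $h$ times. It is a sum of independent indicators. By the Chernoff bound, each has mean at most $q=e^{-T/(660K)}$. Hence $\E[e^{Z_a}]\le e^{2q|V|}$, and
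\[
\E\Big[\max_aZ_a\Big]\le\log\sum_a\E\big[e^{Z_a}\big]\le T\log K+2q|V|.
\]
Whatever the learner does, $\sum_v\ind_{E_v}\le\max_aZ_a$. Also, $T'>0.55T$ has probability at most $e^{-T/200}$. For large $T$ we conclude that
\[
\frac1{|V|}\sum_vP_0(E_v)\le e^{-T/200}+e^{-N/8}T\log K+2q\le e^{-\sqrt T/1000}.
\]

Next, stop the interaction at the $h$-th hit for $v$, or at time $T$ if there is none. The stopped history determines $E_v$. Under $P_v$, the mean reward differs from $\phi_0(x)$ by $\pm\kappa/(4\sqrt N)$ on probes, by $\gamma$ on hits, and by zero otherwise. Lemma~\ref{lem:noise} applies to all these shifts, since their squares are at most $K/N\le1/\log T$. By the chain rule, the stopped histories satisfy
\[
\KL(P_v\Vert P_0)\le2+400\Big(\frac{\kappa^2T}{16N}+h\gamma^2\Big)\le2+50\kappa^2\sqrt T.
\]
Lemma~\ref{lem:fano} now bounds the average of $P_v(E_v)$ by $0.05+O(T^{-1/2})$.

So, for large $T$ and some $v$, with probability at least $1/2$ the event $E_v$ fails and $T'\ge0.45T$. There are then at most $0.3T$ hits and at least $0.15T$ misses. By~\eqref{eq:cost}, the regret is at least $0.075\gamma T\ge cK^{1/2}T^{3/4}$.
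\end{proof}

\section{Limited number of queries}

When the tables are random, the rewards of lottery rounds are useless until the learner queries the correct bump. Locating that bump takes either many probes or exponentially many queries.

\begin{theorem}[Query lower bound]\label{thm:query}
Let $T\ge T_0$, $2\le K\le\sqrt T$ and $2\le Q<\infty$. Every learner with budget $Q$ has regret at least
\[
c\min\big\{K^{2/5}T^{4/5},\ T\sqrt{K/\log Q}\big\}
\]
on some instance from Section~\ref{sec:family}.
\end{theorem}

\begin{proof}
Take $N=\lceil\max\{K^{1/5}T^{2/5},16\log Q\}\rceil\ge K$ and $\mathcal I=[T^2]$. Draw the tables $\pi_u$, $u\in V$, and one further table $\pi$, independently and uniformly. We compare three experiments. In all of them, $o$ pays $\eta_t$ and a ticket $[i,a]$ pays $\gamma\ind\{a=\pi(i)\}+\eta_t$, with $\eta_t\sim\nu$. Hits and misses refer to $\pi$.
\begin{itemize}
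\item Under $P_v$, a probe $x$ pays $\phi_v(x)+\eta_t$. Queries are answered by the network in which $\pi_v$ is replaced by $\pi$. This is a mixture of valid instances with $\theta^*=v$.
\item Under $P_v'$, the rewards are the same, but queries are answered using the original tables $(\pi_u)_{u\in V}$.
\item Under $P_0$, everything is as under $P_v'$, except that a probe pays $-2$ plus noise drawn from $\bar\nu$. This experiment does not depend on $v$.
\end{itemize}
Say that a query $(\theta,x)$ \emph{touches} $v$ if $\norm{\theta-v}\le1/10$. Let $E_v$ be the event that some query touches $v$ at a moment when at most $N^2$ probes have been played.

A query touches at most one point of $V$, so the average of $P_0(E_v)$ is at most $Q/|V|\le e^{-N/16}$. Stop the interaction when probe number $N^2+1$ is selected, before its reward is seen. The stopped history determines $E_v$. Given the tables, $P_v'$ and $P_0$ differ only in the rewards of probes. By Lemma~\ref{lem:noise} and the chain rule, the stopped histories satisfy
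\[
\KL(P_v'\Vert P_0)\le2+400N^2\frac{\kappa^2}{16N}=2+25\kappa^2N.
\]
By Lemma~\ref{lem:fano}, for large $T$,
\begin{equation}
\frac1{|V|}\sum_vP_v'(E_v)\le400\kappa^2+\frac{48}N\le\frac18. \label{eq:touch}
\end{equation}

Let $U$ be the number of misses under $P_v'$. If the index $i_t$ of a lottery round has not occurred before, then $\pi(i_t)$ is uniform and independent of everything the learner has seen. Such a round is a miss with probability at least $1/2$. The expected number of rounds with a repeated index is at most one, so $\E[U]\ge T/4-1$.

Now couple $P_v$ and $P_v'$ by using the same tables, contexts, noise and internal randomness. The two interactions coincide until a query touches $v$. Outside $E_v$, either this never happens, or both have already played more than $N^2$ probes when it does. Since $N^5\ge KT^2$, we have $N^2\ge T\sqrt{K/N}\ge\gamma U$. In both cases~\eqref{eq:cost} shows that $R_T\ge\gamma U$ under $P_v$. Therefore $R_T\ge\gamma(U-T\ind_{E_v})$ always holds.

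Averaging over $v$ and using~\eqref{eq:touch}, the expected regret is at least $\gamma(T/8-1)$. Some choice of $v$ and of the tables attains this average. Substituting $\gamma$ and $N$ proves the claim.
\end{proof}

\section{Pre-trained weights outside the basin}

Our last result shows that Assumption~\ref{as:quality} has the correct threshold. Its proof is in Appendix~\ref{ap:threshold}.

\begin{theorem}[Linear regret outside the basin]\label{thm:threshold}
Let $0<\eps_c<\eps_\theta\le1/2$, $K=2$ and $T\ge1$. For every learner, even one that knows $\phi$, there is an instance that satisfies Assumptions~\ref{as:context}--\ref{as:conv} with $B=3$, $d=1$ and these values of $\eps_c$ and $\eps_\theta$, on which
\[
\E[R_T]\ge\frac{\eps_c(\eps_\theta-\eps_c)}{16}\,T.
\]
\end{theorem}

\chapter{Conclusion}
\label{ch:conclusion}

We determined the dimension-free minimax regret for the model of pre-training proposed in~\cite{terekhov}. Pre-training guarantees sublinear regret when $\eps_\theta<\eps_c$, and it gives no such guarantee when $\eps_\theta>\eps_c$. In the first case the optimal regret is $K^{1/2}T^{3/4}$. The exponent $4/5$ of E2TC is thus statistically suboptimal, yet no black-box method improves on it with polynomially many queries.

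The results have limits. Our hard networks are smooth functions permitted by the assumptions, and they are not standard architectures. An efficient algorithm that exploits a particular architecture, or convexity under non-uniform actions, may well beat $T^{4/5}$. We have not optimized the constants, and ELS needs to know $\Delta$. We also leave open the boundary case $\eps_\theta=\eps_c$, and the exact order of the regret for $\sqrt T/\log T<K<\sqrt T$ when computation is unlimited.

\appendix
\chapter{Appendix}

\section{Proof of Lemma~\ref{lem:noise}}
\label{ap:noise}

The hypotheses imply $|\mu|<1/2$. Write $\nu_\mu=\nu(\cdot-\mu)$ and $S=\{y:|y|\le1-|\mu|\}$. On $[-2,2]$ we have $\bar\nu\ge(1-1/T)\max\{\nu,1/(4T)\}$. Since $\nu_\mu\le2$,
\[
\KL(\nu_\mu\Vert\bar\nu)\le\frac2T+\int_S\nu_\mu\log\frac{\nu_\mu}\nu+\log(8T)\int_{S^c}\nu_\mu.
\]
For $\eta\sim\nu$ and $x\in[0,1]$ we have $\PP[|\eta|>1-x]=x^4$. The last term is therefore at most $16\mu^4\log(8T)\le32\mu^2$.

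For $y\in S$, put $z=1-|y|\ge|\mu|$. The mean value theorem gives $|\nu_\mu(y)-\nu(y)|\le6|\mu|(2z)^2$, so $(\nu_\mu-\nu)^2/\nu\le288\mu^2z$. Using $a\log(a/b)\le(a-b)+(a-b)^2/b$, we obtain
\[
\int_S\nu_\mu\log\frac{\nu_\mu}\nu\le\int_{S^c}\nu+288\mu^2\int_{-1}^1(1-|y|)\,dy=\mu^4+288\mu^2.
\]
Adding the terms proves the lemma.\qed

\section{Proof of Theorem~\ref{thm:threshold}}
\label{ap:threshold}

Let $\tau=\eps_\theta-\eps_c$. Choose a convex $C^2$ function $\chi$ that vanishes on $(-\infty,\tau/2]$ and has slope one on $[\tau,\infty)$. Then $0\le\chi'\le1$, $0\le\chi(y)\le|y|$ and $\chi(\eps_\theta)\ge\eps_c$. For $\theta\in\R^N$, let $S(\theta)=(\chi(\theta^{(l)}))_{l\le N}$. The inputs are a point $o$ and the vectors $x\in\{\pm1\}^N$, and the network is
\[
\phi_\theta(o)=2,\qquad\phi_\theta(x)=\frac\tau4\langle S(\theta),x\rangle.
\]
The context is $(o,o)$ with probability $1/2$, and otherwise it is $(x,-x)$ for a uniform $x$. There is no noise. We use the domains of Section~\ref{sec:family}, with $w^*=1$, $\theta_0=0$ and $\theta^*=\eps_\theta\mathbf e_j$ for a basis vector $\mathbf e_j$. In the unit ball at most $4/\tau^2$ coordinates exceed $\tau/2$. Hence $|\phi_\theta(x)|$ and $\norm{J_\theta(x)}$ are at most $1/2$ on sign vectors, and Assumptions~\ref{as:context}--\ref{as:bound} hold.

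We now check convexity. Since $\Sigma_0=2$, the basin satisfies $|w-1|<1/2$, $\norm\theta<1$ and $\theta^{(j)}>\tau$. With $r=wS(\theta)-S(\theta^*)$, we have $\norm r\le2$ there, and
\[
F=2(w-1)^2+\frac{\tau^2}{32}\norm r^2.
\]
Given a direction $(\alpha,y)$, put $\tilde y=(\chi'(\theta^{(l)})y^{(l)})_l$. The second derivative of $\norm r^2$ in this direction is
\[
2\norm{\alpha S(\theta)+w\tilde y}^2+4\alpha\langle r,\tilde y\rangle+2w\sum_lr^{(l)}\chi''(\theta^{(l)})(y^{(l)})^2.
\]
The last sum is nonnegative, because $r^{(l)}\ge0$ for $l\ne j$ and $\chi''(\theta^{(j)})=0$. By~\eqref{eq:hess}, the other two terms add up to at least $-130\alpha^2$. The second derivative of $F$ is thus at least $(4-130\tau^2/32)\alpha^2\ge0$, which proves Assumption~\ref{as:conv}.

To bound the regret, draw a sign vector for every round in advance, and let these be the rows of a $T\times N$ matrix $Y$. Draw $j$ uniformly, and let $b\in\{\pm1\}^T$ be the $j$-th column of $Y$. In a round with context $(x,-x)$, the better input is $b_tx$, and a mistake costs $\tau\chi(\eps_\theta)/2\ge\tau\eps_c/2$. The action in round $t$ is a function of $Y$, of $b_1,\dots,b_{t-1}$, of the kinds of the rounds, and of the learner's internal randomness.

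If $b$ were uniform and independent of $Y$, each round would be a mistake with probability $1/4$. In fact, the law of $b$ given $Y$ is the empirical law of $N$ i.i.d.\ uniform points of $\{\pm1\}^T$. For large $N$, the law of $(Y,b)$ is therefore within total variation distance $1/8$ of the independent one. Each round is then a mistake with probability at least $1/8$. The regret averaged over $j$ is at least $\tau\eps_cT/16$, and some $j$ attains this.\qed

\section{External results}

\begin{lemma}[Exp4; \cite{auer} and Theorem~4.2 of \cite{bubeck}]\label{lem:exp4}
Consider $n$ rounds with $K$ actions, $L$ experts and rewards in $[0,1]$. With a suitable learning rate, the expected total reward of Exp4 is at least that of any fixed expert minus $\sqrt{2nK\log L}$.
\end{lemma}

\begin{lemma}[Ville's inequality]\label{lem:ville}
A nonnegative supermartingale with $Z_0=1$ satisfies $\PP[\exists t:\ Z_t\ge1/\delta]\le\delta$.
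\end{lemma}

\begin{lemma}[Means of bounded vectors]\label{lem:mean}
Let $\bar Z$ be the average of $n$ i.i.d.\ vectors of Euclidean norm at most $b$. With probability at least $1-\delta$, we have $\norm{\bar Z-\E[\bar Z]}\le2b\sqrt{\log(e/\delta)/n}$.
\end{lemma}

\begin{proof}
The norm has expectation at most $b/\sqrt n$, and changing one vector changes it by at most $2b/n$. McDiarmid's inequality gives the bound $b(1+\sqrt{2\log(1/\delta)})/\sqrt n$, which implies the claim.
\end{proof}

\begin{lemma}[Fano's inequality for arbitrary events; see \cite{gerchinovitz}]\label{lem:fano}
Let $P_0$ and $P_v$, $v\in V$, be probability measures. For each $v$, let $E_v$ be an event in a $\sigma$-field on which $\KL(P_v\Vert P_0)\le k$. If the average of $P_0(E_v)$ is at most $e^{-s}$ with $s>0$, then the average of $P_v(E_v)$ is at most $(k+\log2)/s$.
\end{lemma}

\begin{proof}
Let $a$ and $b$ be the averages of $P_v(E_v)$ and $P_0(E_v)$. By data processing and joint convexity, the relative entropy between Bernoulli laws with means $a$ and $b$ is at most $k$. It is also at least $a\log(1/b)-\log2$.
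\end{proof}

\end{document}
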